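\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\te}{\theta}
\newcommand{\vphi}{\varphi}
\newcommand{\WH}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}

\title{Estimation of the distribution of random shifts\\ from six observations per curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $J$ randomly translated curves, each with its own unknown symmetric shape, and each observed with noise at $n$ random times. We determine how large $n$ must be for the law $\mu$ of the translations to be recovered. Six observations per curve suffice, even when the laws of the noise are unknown. Five do not, whatever the design and even without noise, unless the translations are confined to a quarter of the period, in which case the exact number is four. From this threshold on, we construct an estimator of the density of $\mu$ which attains the minimax rate for all $n$ and $J$. For shapes with polynomially decaying Fourier coefficients, two observations per curve give a polynomial rate, and the minimax rate is again found for all $n$ and $J$.
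\end{abstract}

{\small\noindent\textbf{Keywords}: Semiparametric statistics, Random shifts, Sparse panel data, Identifiability, Minimax rates.\\
\textbf{Subject Class. MSC}: 62G05, 62G07, 62G20.}

\section{Introduction}

The purpose of this paper is to find how many observations per individual are needed to recover the law $\mu$ of unobserved independent shifts $\te_1,\dots,\te_J$, and what accuracy a given number allows. The data are
\begin{equation}\label{model}
Y_{ij}=f^{[j]}(T_{ij}-\te_j)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J,
\end{equation}
together with the times $T_{ij}$, which are independent and uniform on $\dT=\dR/\dZ$. Every individual has its own unknown symmetric $1$-periodic shape $f^{[j]}$. The shifts lie in $[-\tau_0,\tau_0]$, where $\tau_0<1/4$.

Castillo and Loubes \cite{CL} studied this problem on the regular grid $T_{ij}=i/n$ with Gaussian noise. They estimate each shift by the semiparametric method of \cite{DGT} and smooth the estimates. For a density $\vphi$ of H\"older regularity $\beta>1$, they bound the pointwise quadratic risk by a multiple of
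$$J^{-\frac{2\beta}{2\beta+1}}+(n/\log n)^{-\frac{2\beta}{\beta+2}}.$$
They ask whether the second term is optimal. They also regard a large number of observations per curve as indispensable, which excludes the sparse panels of pharmacokinetics. This is natural, since each curve brings an infinite-dimensional nuisance parameter, and on the regular grid it is correct (Remark \ref{remgrid}).

With random times a bounded number is enough, and the exact number is
\begin{equation}\label{nstar}
n^*=\begin{cases}4&\text{if }0<\tau_0\le 1/8,\\ 6&\text{if }1/8<\tau_0<1/4.\end{cases}
\end{equation}
For $n<n^*$, no design identifies $\mu$. For all $n\ge n^*$ and all $J$, the minimax risk for $\vphi$ is of order $K_{n,J}^{-2\beta}$, where $K_{n,J}$ is the positive solution of
\begin{equation}\label{defK}
K^{2\beta+1}(1+K/n)^{K}=J.
\end{equation}
Our estimator attains this rate for shapes of bounded variation and for unknown noise laws, which may vary with $j$ and need have no moments. The lower bound holds for every design, with known Gaussian noise and all shapes equal to one known cosine. So from $n^*$ points on, ignorance of the shapes and of the noise does not affect the rate. For bounded $n$ this rate is logarithmic in $J$. It becomes polynomial, already for $n=2$, when the Fourier coefficients of the shapes decay polynomially.

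The other results on $\mu$ that we know of use a known regression function, a common shape, or accurate individual estimates. Maximum likelihood with few observations per subject and a known regression function is treated in \cite{ChL}. For a common shape observed on the whole domain or on a full grid, see \cite{BiG,TIR}, the logarithmic posterior rates of \cite{BoG}, and the second moment methods of \cite{Abbe,AG}. Bias corrections for the empirical law of estimated effects are given in \cite{JW}.

Our approach does not require consistent estimates of the shifts. Reversing half of the observation times of a curve removes its shift from a suitable class of statistics, so that the Fourier coefficients of $\mu$ become ratios of observable means. This is in the spirit of deconvolution from replicates with symmetric errors \cite{HM,DHM}, where the denominators are assumed not to vanish. Here they can vanish, and the main point is to show that three pairs of observations always provide a positive one. The reason is arithmetic. Two of its ingredients, Galois conjugation and the splitting of an even residue into two units, come from the work of Gr\"unbaum and Moore \cite{GM}, who showed that correlations up to order six determine a rational-valued function on a finite cyclic group up to translation; see also \cite{Peb,KK}. We bring them to bear on real functions on the circle, with uniform bounds.

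Section \ref{ssemi} constructs the statistics and states their properties. Section \ref{snp} establishes the threshold \eqref{nstar} and the minimax rate. Section \ref{srough} deals with rough shapes. The technical proofs are in Section \ref{sapp}.

\section{Semiparametric estimation of the Fourier coefficients}\label{ssemi}

Write $e(x)=\exp(2\pi\ii x)$. In this Section we estimate $c_k=\int e(2k\te)\,\mu(d\te)$ for $k\ge1$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on the parameters of the classes, never on $n$, $J$ or $k$.

\subsection{The translation model with random times}

\paragraph{Working assumptions.}
All the $T_{ij}$, $\te_j$ and $\varepsilon_{ij}$ are independent. For some $\rho,B>0$:
\begin{itemize}
\item[(A1)] $\mu$ is supported by $\Theta=[-\tau_0,\tau_0]$, with $0<\tau_0<1/4$.
\item[(A2)] Each shape $f=f^{[j]}$ is even, $1$-periodic and of mean zero. Its Fourier coefficients are $f_k=\sqrt2\int_0^1f(t)\cos(2\pi kt)\,dt$.
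\item[(A3)] Each shape has $f_1^2\ge\rho$ and total variation at most $B$ over a period.
\item[(A4)] The errors of curve $j$ have a common law $Q_j$, with $Q_j([-B,B])\ge3/4$.
\end{itemize}
These imply that $\|f\|_\infty\le B$, and that the characteristic function of $Q_j$ satisfies $|\WH Q_j(u)|\ge\frac34\cos1-\frac14\ge\frac18$ for $|u|\le1/B$. For $B$ large enough, they cover Gaussian noise and the class
$$F=F(\rho,C_0)=\{f\text{ satisfying (A2)}:\ f_1^2\ge\rho,\ \|f''\|_2^2\le C_0\}.$$
This is the class of \cite{CL}, except that we do not ask $f''$ to be continuous.

\paragraph{The reflected sample.}
Fix a curve and drop the index $j$. Let $N=\lfloor n/2\rfloor$, and divide $2N$ of the observations into two halves $(T_i,Y_i)_{i\le N}$ and $(T'_i,Y'_i)_{i\le N}$. The two observations with index $i$ form the $i$-th \emph{pair}. Set
$$Z=(T,Y,T',Y'),\qquad Z^*=(T,Y,-T',Y'),\qquad Z^0=(T-\te,Y,T'-\te,Y').$$
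Both $Z$ and $Z^*$ are observed. Since the times are uniform, $Z^0$ is independent of $\te$. We write $\bE_0G$ for $\bE\, G(Z^0)$.

\begin{defi}
A statistic $G$ has \emph{order} $k$ if, for all $a,a'\in\dT$,
$$G(T+a,Y,T'+a',Y')=e(k(a+a'))\,G(T,Y,T',Y').$$
\end{defi}

For such a statistic, $G(Z)=e(2k\te)G(Z^0)$ and $G(Z^*)=G((Z^0)^*)$. Since $f$ is even, $(Z^0)^*$ has the same law as $Z^0$. Therefore
\begin{equation}\label{reflect}
\bE\, G(Z)=c_k\,\bE_0G,\qquad \bE\, G(Z^*)=\bE_0G .
\end{equation}

\paragraph{Construction of the estimator.}
Suppose that $G_k$ has order $k$ and that, for every curve,
\begin{equation}\label{admis}
\bE_0|G_k|^2\le1,\qquad \bE_0G_k\ \text{is real},\qquad \bE_0G_k\ge d_k>0 .
\end{equation}
Regularizing the denominator, as is usual in deconvolution \cite{Neu}, we set
\begin{equation}\label{hatc}
\WH c_k=\frac{\WH N_k}{\WH D_k},\qquad \WH N_k=\frac1J\sum_{j=1}^JG_k(Z_j),\qquad
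\WH D_k=\max\Big\{d_k,\ \frac1J\sum_{j=1}^J\Re G_k(Z_j^*)\Big\}.
\end{equation}
It remains to find $G_k$. Let
$$X_i=T_i+T_i',\qquad W_i=\exp\{-(Y_i-Y_i')^2/2\}.$$
The statistic $W_1e(lX_1)$ has order $l$. Writing $W_1$ as the Fourier transform of the standard normal density $\gamma$, and using the symmetry of $f$, we get
\begin{equation}\label{defS}
S_l:=\bE_0\,W_1e(lX_1)=\int_\dR\Big|\int_0^1\exp(\ii uf(t))\,e(lt)\,dt\Big|^2|\WH Q(u)|^2\gamma(u)\,du\ \ge0 .
\end{equation}
This can vanish for most values of $l$, so we combine several pairs. Let $\omega$ be the $1$-periodic function equal to $(1-2x)^2$ on $[0,1]$. Its Fourier coefficients $\omega_0=1/3$ and $\omega_l=2/(\pi l)^2$ are positive. Define $\Gamma_1=W_1e(X_1)$ and
\begin{equation}\label{defGamma}
\Gamma_k=W_1W_2\,\omega(X_1-X_2)\,e(kX_2),\qquad \Gamma_{k+1}=\Gamma_k\,W_3\,e(X_3),\qquad k=2,4,\dots
\end{equation}
Each $\Gamma_k$ has order $k$ and modulus at most one. It uses at most six observations, and at most four if $k$ is even or $k=1$. For even $k$,
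\begin{equation}\label{meanGamma}
\bE_0\Gamma_k=\sum_{l\in\dZ}\omega_lS_lS_{k-l},\qquad \bE_0\Gamma_{k+1}=S_1\,\bE_0\Gamma_k .
\end{equation}

\subsection{Behavior of the statistics}

The first two Lemmas show that the means \eqref{meanGamma} never vanish. The third makes use of all $n$ observations. They are proved in Section \ref{sapp}.

\begin{lem}[Splitting of even frequencies]\label{arith}
For every integer $R\ge1$ and every $\eta>0$, there is $A\ge1$ with the following property. Let $v(l)=\sum_{r=1}^R\sigma_re(lt_r)$, where $\sigma_r\in\{-1,0,1\}$ and $t_r\in\dT$, and assume that $|v(1)|\ge\eta$. Then for every even $k\ge2$ there is an integer $l$ such that
$$|l|\le Ak\qquad\text{and}\qquad|v(l)\,v(k-l)|\ge1/A .$$
\end{lem}

The proof relies on the $\sigma_r$ being integers. The Lemma will be applied to the endpoints of a level set of $f$.

\begin{lem}[Positivity]\label{positive}
Assume \textup{(A2)--(A4)}. Then $S_1\ge c$, and for every even $k\ge2$ there is an integer $l$ with $|l|\le Ck$ and $S_lS_{k-l}\ge k^{-Ck}$. Consequently $\bE_0\Gamma_k\ge(1+k)^{-Ck}$ for all $k\ge1$.
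\end{lem}

\begin{lem}[Size of the denominators]\label{blocks}
Assume \textup{(A2)--(A4)} and let $k\ge1$. Suppose that $n\ge6$, or that $n\ge4$ and $k$ is even or equal to $1$. There is a statistic $G_k$ of order $k$, depending only on $k,n,\rho,B$, with $|G_k|\le1$, which satisfies \eqref{admis} for
$$d_k=c\,(1+k/n)^{-Ck}.$$
\end{lem}

\section{Nonparametric estimation of the law of the shifts}\label{snp}

For $\beta>0$, let $\cH(\beta,L)$ be the set of densities supported by $\Theta$ whose norm in the H\"older space of order $\beta$ on $\dR$ is at most $L$. The norm includes the supremum norm. Fix a $C^\infty$ density $\vphi_0$ supported by $\Theta$ and positive in its interior. We always assume that $L$ exceeds the norm of $\vphi_0$.

\subsection{The number of observations needed}

\begin{thm}[Exact threshold]\label{threshold}
Let $n^*$ be given by \eqref{nstar}.
\begin{itemize}
\item[(i)] Let $n\ge n^*$ be fixed. There is an estimator $\WH\mu_J$ such that, under \textup{(A1)--(A4)}, $\WH\mu_J$ converges weakly to $\mu$ almost surely as $J\to\infty$.
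\item[(ii)] Let $n<n^*$. There are a density $\vphi_1\ne\vphi_0$ in $\cH(\beta,L)$ and a finite family of $C^\infty$ shapes, satisfying \textup{(A2)} and $f_1\neq0$, with the following property. If $f$ is drawn uniformly from the family, independently of $\te$, then for all $t_1,\dots,t_n$ the vector
$$\big(f(t_1-\te),\dots,f(t_n-\te)\big)$$
has the same law under $\te\sim\vphi_0$ and under $\te\sim\vphi_1$.
\end{itemize}
\end{thm}

A multiple of the family in (ii) lies in $F(\rho,C_0)$ as soon as $C_0/\rho$ exceeds a constant depending on $\tau_0$. Drawing the shapes independently from it, we see that no consistent estimator then exists, for any design and any noise.

\begin{proof}
(i) By \eqref{reflect}, Hoeffding's inequality and the Borel--Cantelli lemma, $\WH c_k\to c_k$ almost surely for each $k$ covered by Lemma \ref{blocks}. These coefficients determine $\mu$. If $n\ge6$, they give the law of $2\te$ modulo $1$, and $\tau_0<1/4$. If $n\ge 4$ and $\tau_0\le1/8$, the even ones give the law of $4\te$ modulo $1$. This leaves open only the division of mass between $-1/8$ and $1/8$, which is given by $c_1$.

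Let $\WH\mu_J$ minimize, up to $1/J$, the criterion $\sum_k2^{-k}\min\{1,|\WH c_k-\int e(2k\te)\,\nu(d\te)|\}$ over probabilities $\nu$ on $\Theta$, the sum being over these $k$. The criterion at $\mu$ tends to zero. So every weak limit point of $\WH\mu_J$ is $\mu$, and we conclude by compactness.

\medskip
(ii) \emph{A sign sequence with a thin spectrum.} Take a finite set of odd primes $p$ and put $m=2\prod_pp^2$. For $a\in\dZ$, let $\sigma_p(a)=-1$ if $a$ is congruent to one of $0,\dots,p-1$ modulo $p^2$, and $\sigma_p(a)=1$ otherwise. Set $\sigma(a)=(-1)^a\prod_p\sigma_p(a)$.

By summing a geometric series, the discrete Fourier transform of $\sigma_p$ modulo $p^2$ vanishes exactly at the nonzero multiples of $p$. By the Chinese remainder theorem, $\WH\sigma(l)=\sum_{a\bmod m}\sigma(a)e(-al/m)$ is therefore nonzero exactly on
$$O=\{l\text{ odd}:\ \text{for each of the chosen }p,\ \ p\mid l\ \Rightarrow\ p^2\mid l\}.$$
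This set contains $1$. It consists of $\alpha m/2$ classes modulo $m$, where $\alpha=\prod_p(1-p^{-1}+p^{-2})$. Since the sum of the inverses of all primes diverges, $\alpha$ and $1/m$ can be made arbitrarily small. Put $\Lambda=O\cup m\dZ$, which is a symmetric set.

\emph{The shapes.} Let $b\ge0$ be a nonzero smooth function with compact support in $(0,\frac1{4m})$. Let $\mathbb G=\frac1{2m}\dZ/\dZ$ and
$$g(t)=\sum_{a\in\dZ}\sigma(a)\,b(t-a/m),\qquad f^{s}(t)=g(t-s)+g(-t-s),\quad s\in\mathbb G .$$
Each $f^s$ is smooth, even and of mean zero. Its first coefficient is $2\sqrt2\,\Re\{\WH\sigma(1)e(-s)\int b(t)e(-t)dt\}$. After a small translation of $b$, this is nonzero for all $s\in\mathbb G$.

\emph{The frequencies seen by $n$ points.} The two terms of $f^s$ are supported by the disjoint sets $\mathbb G+(0,\frac1{4m})$ and $\mathbb G+(-\frac1{4m},0)$. So, with $h_u=\exp(\ii ug)-1/2$,
$$\exp(\ii uf^s(t))=h_u(t-s)+h_u(-t-s).$$
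For $x\in[0,1/m)$, the number $h_u(x+a/m)$ depends on $a$ only through $\sigma(a)=\pm1$, so it is an affine function of $\sigma(a)$. Hence the Fourier coefficients of $h_u$ vanish outside $\Lambda$.

Fix real numbers $u_i,t_i$. For $I\subset\{1,\dots,n\}$, put $A_I(x)=\prod_{i\in I}h_{u_i}(t_i-x)$ and $A'_I(x)=\prod_{i\notin I}h_{u_i}(x-t_i)$. Given $\te$, the characteristic function of our vector at $(u_i)$ is
\begin{equation}\label{seen}
\frac1{2m}\sum_{s\in\mathbb G}\sum_IA_I(\te+s)A'_I(\te-s)=\sum_I\ \sum_{l\equiv l'\ (\mathrm{mod}\ 2m)}\WH{A_I}(l)\,\WH{A'_I}(l')\,e((l+l')\te).
\end{equation}
Let $\Lambda'=\Lambda$ if $n\le3$, and $\Lambda'=O\cup2\dZ\supset\Lambda+\Lambda$ if $n\in\{4,5\}$. One of $A_I$, $A'_I$ has at most $\lfloor n/2\rfloor$ factors. So in each nonzero term, $l$ or $l'$ lies in $\Lambda'$. As $l+l'\equiv2l\equiv2l'$ modulo $2m$, only the functions $e(2l\te)$ with $l\in\Lambda'$ occur in \eqref{seen}.

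\emph{The perturbation.} Let $r$ be the number of classes modulo $m$ in $\Lambda'$, and write
$$\prod_{l\in\Lambda'/m\dZ}(z-e(l/m))=\sum_{i=0}^rw_iz^i .$$
The $w_i$ are real because $\Lambda'$ is symmetric. For a narrow smooth bump $\chi$, the nonzero function $\delta(\te)=\sum_iw_i\chi(\te-\frac i{2m})$ satisfies $\int\delta(\te)e(2l\te)d\te=0$ for all $l\in\Lambda'$, including $l=0$. Its support has diameter arbitrarily close to
$$\frac r{2m}=\frac\alpha4+\frac1{2m}\quad(n\le3),\qquad\qquad\frac r{2m}=\frac\alpha4+\frac14\quad(n\in\{4,5\}).$$
In the second case $\tau_0>1/8$, since $n<n^*$. In both cases, taking enough primes, we can place this support in the interior of $\Theta$. Adding a small multiple of $\delta$ to $\vphi_0$ gives $\vphi_1\in\cH(\beta,L)$, and \eqref{seen} has the same integral against both densities.
\end{proof}

\begin{rem}\label{remgrid}
On the regular grid no fixed $n$ is enough. Let $g(t)=\cos(2\pi t)$, $n\ge2$ and $f(t)=g(t+a\sin(2\pi nt))$ with $a$ small. Then $f(i/n-\te)=g(i/n-\te')$ for all $i$, where $\te'=\te+a\sin(2\pi n\te)$.
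\end{rem}

\begin{rem}
In \cite{CL} the condition $f_1\ne0$ ensures that the minimal period is $1$. Here it does more, since under that weaker property no finite threshold exists. Take distinct primes $p_0,\dots,p_n$ with product $M$ and $\sum1/p_i<\tau_0$. Take nonzero smooth even $1$-periodic functions $b_0,\dots,b_n$ with disjoint supports in $[-\frac18,\frac18]+\dZ$. Then $f(t)=\sum_ib_i(Mt)\cos(2\pi Mt/p_i)$ has minimal period $1$.

Given $t_1,\dots,t_n$ and $\te$, some $b_i$ vanishes at all the points $M(t_r-\te)$. On the coset $\te+\dZ/M$, the vector $(f(t_r-\cdot))_{r\le n}$ is then invariant under translation by $1/p_i$. So if we apply the $n+1$ difference operators of steps $1/p_i$ to a narrow bump, we get a perturbation of $\vphi_0$ which $n$ points cannot detect, even though $f$ is known.
\end{rem}

\subsection{Estimation of the density}

Let $n\ge n^*$. Put $q=1$ if $n\ge6$ and $q=2$ otherwise. Let $w:\dR\to[0,1]$ be smooth, even, equal to $1$ near $0$ and supported by $[-1,1]$. For a cut-off $K>0$ and $x\in\Theta$, let $\WH\vphi(x)$ be the projection on $[0,L]$ of
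\begin{equation}\label{defnp}
2q\Big\{1+2\Re\sum_{k\ge1,\ q\mid k}w(k/K)\,\WH c_k\,e(-2kx)\Big\}.
\end{equation}
For a class $\mathcal F$ of shapes and standard normal noise, define the minimax risk
$$R_{n,J}(\mathcal F)=\inf_{\WH\vphi}\ \sup_{x\in\Theta}\ \sup_{\vphi\in\cH(\beta,L)}\ \sup_{f^{[1]},\dots,f^{[J]}\in\mathcal F}\bE\,[\WH\vphi(x)-\vphi(x)]^2 .$$
Any other positive noise level reduces to this one by rescaling the data.

\begin{thm}[Minimax rate of convergence]\label{rate}
Let $\beta>0$, let $F$ be nonempty, and let $K_{n,J}$ be defined by \eqref{defK}. For all $n\ge n^*$ and $J\ge1$,
$$c\,K_{n,J}^{-2\beta}\le R_{n,J}(F)\le C\,K_{n,J}^{-2\beta}.$$
The estimator \eqref{defnp}, with $K$ a small constant multiple of $K_{n,J}$, satisfies the upper bound uniformly under \textup{(A1)--(A4)}. The lower bound holds for any design independent of the shifts and errors, even if all shapes are known to equal $\sqrt{2\rho}\cos(2\pi t)$.

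If $n<n^*$ and $C_0/\rho$ is large enough, then $R_{n,J}(F)\ge c$ for all $J$.
\end{thm}

Solving \eqref{defK} gives, for $n\ge n^*$,
$$R_{n,J}(F)\asymp\begin{cases}
J^{-\frac{2\beta}{2\beta+1}}&\text{if }J\le n^{\beta+1/2},\\[3pt]
\big(n\log(2J/n^{\beta+1/2})\big)^{-\beta}&\text{if }n^{\beta+1/2}\le J\le\exp(n),\\[3pt]
\Big(\dfrac{\log J}{\log(2n^{-1}\log J)}\Big)^{-2\beta}&\text{if }J\ge\exp(n).
\end{cases}$$
This settles, for random times, the question of the optimal rate raised in \cite{CL}. The rate of directly observed shifts is kept exactly as long as $J=O(n^{\beta+1/2})$. Beyond that point, further curves still reduce the risk, and it tends to zero even if $n$ stays equal to $n^*$.

\begin{proof}
We first show that, for any statistics $G_k$ of order $k$ satisfying \eqref{admis},
\begin{equation}\label{risk}
\bE\,[\WH\vphi(x)-\vphi(x)]^2\le C\,(K^{-2\beta}+v_K),\qquad v_K=\frac1J\sum_{1\le k\le K,\ q\mid k}d_k^{-2}.
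\end{equation}
Let $\vphi_K$ be \eqref{defnp} with $c_k$ in place of $\WH c_k$. The periodization of $\vphi$ with period $1/(2q)$ has H\"older norm at most $C$ and equals $\vphi$ on $\Theta$. The function $\vphi_K$ is its convolution with a Schwartz kernel of infinite order and bandwidth $1/K$. Hence $|\vphi_K(x)-\vphi(x)|\le CK^{-\beta}$.

Let $D_k\ge d_k$ be the average of $\bE_0G_k$ over the $J$ curves. By \eqref{reflect} and \eqref{admis}, both $\bE|\WH N_k-c_kD_k|^2$ and $\bE|\WH D_k-D_k|^2$ are at most $1/J$. Write
$$\WH c_k-c_k=\frac{\WH N_k-c_kD_k}{D_k}+c_k\frac{D_k-\WH D_k}{\WH D_k}+\frac{(\WH N_k-c_kD_k)(D_k-\WH D_k)}{D_k\WH D_k}.$$
Multiply by $b_k=w(k/K)e(-2kx)$, sum over $k$, and call the three sums (I), (II) and (III). The first is an average of independent centered variables. Since $\te_j$ is independent of $Z_j^0$ and $\vphi\le L$, Parseval's identity gives
$$\bE|(\mathrm I)|^2\le\frac1{J^2}\sum_{j=1}^J\bE\Big|\sum_k\frac{b_kG_k(Z_j^0)}{D_k}\,e(2k\te_j)\Big|^2\le Lv_K .$$
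By the Cauchy--Schwarz inequality,
$$\bE|(\mathrm{II})|^2\le v_K\sum_{k\ge1}|c_k|^2\le Lv_K,\qquad\bE|(\mathrm{III})|\le v_K .$$
Because of the projection on $[0,L]$, the third sum contributes at most $C\min\{L,|(\mathrm{III})|\}^2\le CL|(\mathrm{III})|$ to the squared error. This proves \eqref{risk}.

Now use Lemma \ref{blocks} and take $K=aK_{n,J}$, with $a$ a small enough constant. Then
$$v_K\le\frac CJ\,K_{n,J}\,(1+K_{n,J}/n)^{K_{n,J}}=C\,K_{n,J}^{-2\beta},$$
which gives the upper bound.

For the lower bound, note that $\sqrt{2\rho}\cos(2\pi t)$ belongs to $F$ whenever $F$ is nonempty, and that $K_{n,J}\ge1/2$. Apply Lemma \ref{lowcos} below with $K=\lceil AK_{n,J}\rceil$ and $A$ a large constant. It provides two densities which differ by $cK^{-\beta}$ at some point, with a $\chi^2$ divergence at most $C/J$ per curve, whatever the times. The two-point method \cite[Theorem 2.2]{Tsy} then bounds the risk from below by $cK^{-2\beta}$. The last assertion follows from Theorem \ref{threshold}(ii).
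\end{proof}

\begin{rem}
The times may have any known density $\pi\ge\pi_0>0$. Keep each observation with probability $\pi_0/\pi(T_{ij})$, so that the retained times are uniform. With probability bounded below, at least $\max\{n^*,\lfloor\pi_0n/2\rfloor\}$ of them remain. Compute $G_k$ from that many, and set $G_k=0$ if there are fewer. Only the constants change.
\end{rem}

\begin{rem}
Lemma \ref{arith} is proved by compactness, so the constants in $d_k$ and in the cut-off are not explicit. The statistics \eqref{defGamma} themselves involve no unknown constant.
\end{rem}

\section{Case of rough shapes}\label{srough}

The logarithmic rates above come from very smooth shapes, and the failure for $n<n^*$ comes from gaps in the spectrum. Both disappear under the analogue of the ordinary smooth condition of deconvolution. For $s>5/2$ and $a>0$, let
$$F_s=\{f\in F:\ |f_k|\ge ak^{-s}\text{ for all }k\ge2\}.$$

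\begin{thm}[Two observations give a polynomial rate]\label{rough}
Let $\beta>0$ and let $F_s$ be nonempty. Uniformly in $n\ge2$ and $J\ge1$,
$$R_{n,J}(F_s)\asymp J^{-\frac{2\beta}{2\beta+1}}+\min\Big\{K_{n,J}^{-2\beta},\ (n^{5/2}J)^{-\frac{2\beta}{2\beta+4s+1}}\Big\}.$$
The upper bound holds for all centered noise laws of variance at most $B^2/4$. In particular, for every fixed $n\ge2$ the minimax rate is $J^{-2\beta/(2\beta+4s+1)}$.
\end{thm}

The exponent $5/2$ has a simple meaning. A curve offers about $n^2$ products of two observations. Once it is aligned to within $n^{-1/2}$, about $n^{1/2}$ neighboring harmonics can be used for the same coefficient $c_k$.

\begin{proof}
Lemma \ref{uprough} provides, for all $k\ge1$, statistics satisfying \eqref{admis} with $d_k=c\min\{1,n^{5/4}k^{-2s}\}$. We use them in \eqref{defnp} with $q=1$. By \eqref{risk}, the risk is at most
$$C\Big(K^{-2\beta}+\frac KJ+\frac{K^{4s+1}}{n^{5/2}J}\Big).$$
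Let $K'=(n^{5/2}J)^{1/(2\beta+4s+1)}$. The choice $K=\min\{J^{1/(2\beta+1)},K'\}$ gives the bound $C(J^{-2\beta/(2\beta+1)}+K'^{-2\beta})$. For $n\ge6$ we may use Theorem \ref{rate} instead, while for $n\le5$ we have $K_{n,J}\le CK'$. The upper bound follows.

The lower bound $cJ^{-2\beta/(2\beta+1)}$ is the classical one for directly observed shifts \cite{Tsy}. Put $K=A\max\{K_{n,J},K'\}$ with $A$ a large constant. If $K\le\sqrt n$, then \eqref{defK} gives $J\le3K^{2\beta+1}$, and the classical bound is enough. If $K>\sqrt n$, Lemma \ref{lowrough} gives a $\chi^2$ divergence at most $C/J$ per curve, and the two-point method yields the lower bound $cK^{-2\beta}$.
\end{proof}

\section{Appendix}\label{sapp}

We begin with the results used in the upper bounds.

\begin{proof}[Proof of Lemma \ref{arith}]
Suppose that the statement fails for each $A=\nu=1,2,\dots$, with signs $\sigma^{(\nu)}$, points $t^{(\nu)}\in\dT^R$ and an even integer $k_\nu$. All limits in this proof are taken along a fixed nonprincipal ultrafilter. Let $\sigma=\lim\sigma^{(\nu)}$ and $P(x)=\sum_r\sigma_re(x_r)$ for $x\in\dT^R$.

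Let $H$ be the closure of the set of points $\lim l_\nu t^{(\nu)}$, where $(l_\nu)$ ranges over the integer sequences with $\sup_\nu|l_\nu|/k_\nu<\infty$. It is a closed subgroup of $\dT^R$, which contains $t=\lim t^{(\nu)}$ and $s=\lim(k_\nu/2)t^{(\nu)}$. By assumption,
\begin{equation}\label{contra}
P(t)\ne0,\qquad P(x)\,P(2s-x)=0\quad\text{for all }x\in H .
\end{equation}
The identity component $H_0$ of $H$ is a torus, possibly trivial, of finite index in $H$.

We claim that $H=\dZ t+H_0$. Otherwise, some nontrivial character of $H$ is trivial on $\dZ t+H_0$, and so has finite image. Extend it to a character $\chi$ of $\dT^R$, and write $\chi(t^{(\nu)})=e(\alpha_\nu)$ with $|\alpha_\nu|\le1/2$. As $\chi(t)=1$, we have $\lim\alpha_\nu=0$. If $\lim k_\nu|\alpha_\nu|=0$, then $\chi$ is trivial on $H$, which is excluded. So this limit is positive or infinite. For any positive $y$ below it, there are integers $|l_\nu|\le k_\nu$ with $\lim l_\nu\alpha_\nu=y$. Then $\chi(H)$ contains an arc, which is also excluded. The claim is proved.

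Points of finite order are dense in $t+H_0$. Indeed, they are dense in $H_0$, and the coset contains one because $H_0$ is divisible and of finite index. Choose $x\in t+H_0$ of finite order $M$ with $P(x)\neq0$. If $a$ is coprime to $M$, the automorphism $e(1/M)\mapsto e(a/M)$ of the cyclotomic field sends $P(x)$ to $P(ax)$, since the $\sigma_r$ are integers. Hence $P(ax)\ne0$.

By the claim, $s\in jx+H_0$ for some integer $j$. For each prime $p\mid M$, including $p=2$, some residue modulo $p$ differs from both $0$ and $2j$. By the Chinese remainder theorem, $2j=a+b$ with $a$ and $b$ coprime to $M$. Then $2s-ax\in bx+H_0$. So neither of the functions
$$h\mapsto P(ax+h),\qquad h\mapsto P(2s-ax-h)$$
is identically zero on $H_0$. They are analytic and $H_0$ is connected, so their product is not identically zero. This contradicts \eqref{contra}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{positive}]
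\emph{Choice of a level.} For $l\ne0$, let $\phi_l(y)=\int_0^1\mathbf 1_{\{f(t)>y\}}e(lt)\,dt$. This function is bounded by $1$ and vanishes outside $[-B,B]$. Moreover $\int\phi_1(y)dy=f_1/\sqrt2$. So, for a small constant $\eta$, the set of $y$ with $|\phi_1(y)|\ge\eta$ has measure at least $\sqrt\rho/2$.

By the coarea formula, outside a set of levels of measure at most $B/R$, the set $\{f>y\}$ is, up to a null set, a union of arcs with at most $R$ endpoints. By the Hardy--Littlewood maximal inequality for the law of $f(T_1)$, outside a set of levels of measure at most $C/R$, we have $\bP(|f(T_1)-y|\le r)\le Rr$ for all $r>0$.

Take for $R$ a large constant, and fix a level $y$ with these three properties. Then $v(l)=2\pi\ii l\,\phi_l(y)$, extended by $v(0)=0$, has the form required in Lemma \ref{arith}, and $|v(1)|\ge\eta$. Also
\begin{equation}\label{lip}
|\phi_l(y')-\phi_l(y)|\le R\,|y'-y|\qquad\text{for all }y'\in\dR,\ l\neq0 .
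\end{equation}
Since $|v|\le R$, Lemma \ref{arith} gives, for each even $k\ge2$, an integer $l\notin\{0,k\}$ with $|l|\le Ak$ such that $|\phi_l(y)|$ and $|\phi_{k-l}(y)|$ are at least $1/(Ck)$. It is thus enough to prove that, for $l\neq0$ and $m\ge2$,
\begin{equation}\label{claim}
|\phi_l(y)|\ge1/m\quad\Longrightarrow\quad S_l\ge m^{-Cm}.
\end{equation}
The last assertion of the Lemma then follows from \eqref{meanGamma}, where all terms are nonnegative.

\emph{Proof of \eqref{claim}.} We extrapolate a Fourier transform from a neighborhood of the origin, an idea used for compactly supported densities in \cite{Mei}. Let $\Phi(u)=\int\exp(\ii uy')\phi_l(y')\,dy'$. By Fubini's theorem and the support of $\phi_l$,
$$\ii u\,\Phi(u)=\int_0^1\exp(\ii uf(t))\,e(lt)\,dt,\qquad\|\Phi^{(p)}\|_\infty\le2B^{p+1}\quad(p\ge0).$$
Fix a Schwartz function $\psi$ of integral one whose Fourier transform is supported by $[-1,1]$. Let $\lambda=C_1m$, with $C_1$ a large constant. By \eqref{lip}, the convolution of $\phi_l$ with $\lambda\psi(\lambda\,\cdot)$ has modulus at least $1/(2m)$ at $y$. By Fourier inversion, $|\Phi(u_1)|\ge c/m^2$ for some $|u_1|\le\lambda$.

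Interpolate $\Phi$ at $p+1$ equally spaced points spanning $I=[\frac1{2B},\frac1B]$. At $u_1$, the moduli of the Lagrange basis polynomials have sum at most
$$\sum_{i=0}^p\frac{\{2Bp\,(\lambda+1/B)\}^p}{i!\,(p-i)!}\le(Cm)^p .$$
The remainder formula for interpolation gives
$$\frac c{m^2}\le(Cm)^p\sup_I|\Phi|+\frac{(Cm)^{p+1}}{(p+1)!}.$$
For $p=\lceil C_2m\rceil$ with $C_2$ large, the last term is at most $c/(2m^2)$. Therefore $\sup_I|\Phi|\ge m^{-Cm}$. As $\Phi$ is bounded and Lipschitz, $\int_I|\Phi|^2\ge c\sup_I|\Phi|^3$. Finally $u^2|\WH Q(u)|^2\gamma(u)\ge c$ on $I$, so \eqref{defS} gives \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{blocks}]
From a block of $b$ pairs, form $V=b^{-1}\sum_iW_ie(X_i)$ and $\Xi=V/|V|$, with $\Xi=0$ if $V=0$. Then $\Xi^k$ has order $k$. Its mean $\bE_0\Xi^k$ is real, because reversing all the times conjugates $V$ and preserves the law of $Z^0$. We have
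$$\bE_0|V-S_1|^2\le1/b,\qquad|\Xi-1|\le2|V-S_1|/S_1,\qquad1-\Re\,\Xi^k\le k^2|\Xi-1|^2 .$$
Since $S_1\ge c$, there is a constant $\kappa\in(0,1)$ such that
\begin{equation}\label{phase}
\bE_0\,\Xi^k\ge1/2\qquad\text{for }1\le k\le\sqrt{\kappa b}.
\end{equation}

For $m\le k$, write $k=k_1+\dots+k_m$ with $1\le k_i\le2k/m$. A product of statistics of orders $k_i$, computed on disjoint blocks, has order $k$, and its mean under $\bE_0$ is the product of the means.

If $k\le\kappa N/8$, take $m=\lceil8k^2/(\kappa N)\rceil\le k$ blocks of $b=\lfloor N/m\rfloor\ge N/(2m)$ pairs. Then $k_i^2\le\kappa b$. The product of the $\Xi^{k_i}$ has mean at least $2^{-m}\ge\frac12(1+k/n)^{-Ck}$.

If $k>\kappa N/8$ and $n\ge6$, take $m=\min\{k,\lfloor N/3\rfloor\}$ blocks of three pairs. By Lemma \ref{positive}, the product of the $\Gamma_{k_i}$ has mean at least $(1+2k/m)^{-Ck}\ge(3+Ck/n)^{-Ck}$. Since $k/n\ge c$, this is at least $(1+k/n)^{-Ck}$ with a larger $C$. For $n\in\{4,5\}$, take $G_k=\Gamma_k$.
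\end{proof}

\begin{lem}\label{uprough}
Let the shapes belong to $F_s$, and let the errors be centered with variance at most $B^2/4$. For all $n\ge2$ and $k\ge1$, there is a statistic of order $k$ satisfying \eqref{admis} with $d_k=c\min\{1,n^{5/4}k^{-2s}\}$.
\end{lem}

\begin{proof}
Condition (A4) holds by Chebyshev's inequality. Let $b=\lfloor N/2\rfloor$ and $m=\lfloor\sqrt{\kappa b}\rfloor$. If $m=0$, then $n$ is bounded, and we take a small multiple of $Y_1Y_1'e(kX_1)$, whose mean is $f_k^2/2$.

Let $m\ge1$, so that $b\asymp n$ and $m\asymp\sqrt n$. Compute $\Xi$ from the last $b$ pairs. For $k\le m$, take $\Xi^k$ and use \eqref{phase}. For $k>m$, put
$$\widetilde G_k=\sum_{l=1}^m\overline\Xi^{\,l}\,U_{k+l}U'_{k+l},\qquad U_p=\frac1b\sum_{i\le b}Y_ie(pT_i),\qquad U'_p=\frac1b\sum_{i\le b}Y'_ie(pT'_i).$$
This statistic has order $k$. By independence and \eqref{phase}, $\bE_0\widetilde G_k\ge\frac14\sum_{l\le m}f_{k+l}^2\ge c\sqrt n\,k^{-2s}$. Next,
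$$\bE_0U_p\overline U_{p'}=\Big(1-\frac1b\Big)\frac{f_pf_{p'}}2+\frac1b\int_0^1\big(f(t)^2+\bE\varepsilon^2\big)\,e((p-p')t)\,dt .$$
By Parseval's identity and $\sum_pp^4f_p^2\le C$,
$$\bE_0|\widetilde G_k|^2\le\sum_{l,l'\le m}|\bE_0U_{k+l}\overline U_{k+l'}|^2\le\Big(\sum_{p>m}f_p^2\Big)^2+\frac{Cm}{b^2}\le Cn^{-3/2}.$$
So a small multiple of $n^{3/4}\widetilde G_k$ has the required properties.
\end{proof}

We turn to the lower bounds, for which the noise is standard normal. Put $\tau=\tau_0/2$. Fix times $t_1,\dots,t_n$ and a real trigonometric polynomial $g$. For $z\in\mathbb C$ and $y\in\dR^n$, let
$$p_z(y)=\prod_{i=1}^n\gamma\big(y_i-g(t_i-z)\big),\qquad\Delta(z)=\sup_{t\in\dR}|g(t-z)-g(t)| .$$
The function $z\mapsto p_z(y)$ is entire and $1$-periodic. Let $\bar p=\int p_\te\,\vphi_0(\te)d\te$ and $\|\psi\|_*^2=\int|\psi|^2/\bar p\;dy$. For real $\te$, write $\|\cdot\|_{r,\te}$ for the norm of $L^r(p_\te\,dy)$. A Gaussian integration gives
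\begin{equation}\label{gauss}
\|p_{\te+z}/p_\te\|_{r,\te}\le\exp\{rn\Delta(z)^2/2\},\qquad r\ge1 .
\end{equation}
For any family of functions $\psi_\te$, the Cauchy--Schwarz inequality gives $|\int u(\te)\psi_\te d\te|^2\le\bar p\int|u(\te)\psi_\te|^2/(\vphi_0(\te)p_\te)\,d\te$. So, if $u$ is supported by $[-\tau,\tau]$,
\begin{equation}\label{cs}
\Big\|\int u(\te)\psi_\te\,d\te\Big\|_*\le C\,\|u\|_2\sup_{|\te|\le\tau}\|\psi_\te/p_\te\|_{2,\te}.
\end{equation}

\begin{lem}\label{lowcos}
Let $g(t)=\sqrt{2\rho}\cos(2\pi t)$. For all integers $n,K\ge1$, there is $\vphi_1\in\cH(\beta,L)$ with $\|\vphi_1-\vphi_0\|_\infty\ge cK^{-\beta}$ such that, for all times $t_1,\dots,t_n$, the laws of one curve under $\vphi_1$ and $\vphi_0$ satisfy
$$\chi^2\le CK^{-2\beta-1}(1+K/n)^{-cK}.$$
\end{lem}

\begin{proof}
Let $b$ be smooth and supported by $(-\tau/16,\tau/16)$, with $b(0)=1$. Let $x_i=i\tau/(8K)$. We shall choose $1\le r\le3K$ and real numbers $w_0,\dots,w_r$ with $\sum w_i=0$ and $\max|w_i|=1$. Set
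$$\vphi_1(\te)=\vphi_0(\te)+c_0K^{-\beta}\sum_{i=0}^rw_i\,b(K(\te-x_i)).$$
The bumps have disjoint supports in $[-\tau,\tau]$, so $\vphi_1\in\cH(\beta,L)$ for a small constant $c_0$. With $\Psi(z)=\int b(K\te)p_{\te+z}\,d\te$, we have
$$\chi^2=c_0^2K^{-2\beta}E^2,\qquad E=\Big\|\sum_{i=0}^rw_i\Psi(x_i)\Big\|_* .$$
We must obtain $E\le CK^{-1/2}(1+K/n)^{-cK}$. By \eqref{gauss} and \eqref{cs},
\begin{equation}\label{entire}
\|\Psi(x+z)\|_*\le CK^{-1/2}\exp\{n\Delta(z)^2\},\qquad0\le x\le x_r,\quad z\in\mathbb C .
\end{equation}

Suppose first that $K>C_1n$, with $C_1$ large. Take $r=2K+1$, and choose $w$ so that $\sum_iw_ie(lx_i)=0$ for $|l|\le K$. These are $2K+1$ real equations in $2K+2$ unknowns. We have $\Delta(z)\le C\exp(2\pi|\mathrm{Im}\,z|)$. Moving the line of integration to the height where $\exp(4\pi|\mathrm{Im}\,z|)=K/n$, we see from \eqref{entire} that the $l$-th Fourier coefficient of $\Psi$ has norm at most $CK^{-1/2}C^K(K/n)^{-|l|/2}$. Only the frequencies $|l|>K$ contribute to $E$. So, for $C_1$ large enough,
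$$E\le CK^{1/2}C^K(K/n)^{-K/2}\le CK^{-1/2}(1+K/n)^{-K/4}.$$

Suppose now that $K\le C_1n$. Take $w_i=(-1)^i\binom ri/\binom r{\lfloor r/2\rfloor}$ with $r\le n$. We have $\Delta(z)\le C|z|$ for $|z|\le1$. By \eqref{entire} and Cauchy's formula on circles of radius $\sqrt{r/n}$,
$$E\le K^{-r}\sup_{0\le x\le x_r}\|\Psi^{(r)}(x)\|_*\le CK^{-1/2}\big(C_2\sqrt{nr}/K\big)^r .$$
Take $r=\lfloor c_1K^2/n\rfloor$, with $c_1$ so small that $r\le\min\{n,K\}$ and $C_2\sqrt{c_1}\le1/2$. Then $E\le CK^{-1/2}\exp(-cK^2/n)$, which is enough. If this value of $r$ is zero, then $K^2/n$ is bounded, and we take $r=1$ and use \eqref{entire} with $z=0$.
\end{proof}

For the last Lemma, put $a_1=\sqrt\rho$ and $a_k=ak^{-s}$ for $k\ge2$. The shapes are drawn independently as $f(t)=\sqrt2\sum_k\pm a_k\cos(2\pi kt)$, with independent uniform signs. They belong to $F_s$ whenever this class is nonempty.

\begin{lem}\label{lowrough}
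Let $K\ge\sqrt n$ exceed a large enough constant. There is $\vphi_1\in\cH(\beta,L)$ with $|\vphi_1(0)-\vphi_0(0)|\ge cK^{-\beta}$ such that, for these random shapes and uniform times, the laws of one curve under $\vphi_1$ and $\vphi_0$ satisfy
$$\chi^2\le CK^{-2\beta-1}\big\{\exp(-cK^2/n)+n^{5/2}K^{-4s}\big\}.$$
\end{lem}

\begin{proof}
\emph{The perturbation.} Let $\zeta(z)=\int\exp(\ii uz)\psi(u)du$, where $\psi$ is a smooth probability density supported by $[1,2]$. Then $\zeta(0)=1$ and $\int_\dR\zeta=0$. Integration by parts gives, for every $p$,
\begin{equation}\label{zeta}
|\zeta(x+\ii v)|\le C_p\exp(-v)(1+|x|)^{-p},\qquad x\in\dR,\ v\ge0 .
\end{equation}
Let $b\ge0$ be smooth, supported by $[-\tau,\tau]$ and equal to $1$ on $[-\tau/2,\tau/2]$. Put
$$\delta(\te)=c_0K^{-\beta}\{\Re\zeta(K\te)-\alpha_K\}\,b(\te),$$
where $\alpha_K$ is chosen so that $\int\delta=0$. By \eqref{zeta}, $\alpha_K=O(K^{-p})$ for every $p$. For small $c_0$, the function $\vphi_1=\vphi_0+\delta$ lies in $\cH(\beta,L)$. Moreover $\delta(0)\ge cK^{-\beta}$ and $\|\delta\|_1\le CK^{-\beta-1}$.

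\emph{Expansion of the likelihood.} Write $f=g+h$, where $g$ contains the frequencies $k\le K_0:=K/(32\pi s)$. Revealing $g$ can only increase the divergence. So we work given $g$ and the times, and average at the end. Put $\xi=(y_i-g(t_i-\te))_i$ and $\mathbf h=(h(t_i-\te))_i$. The density of the data given $\te$ is
$$q_\te=p_\te\,\bE_h\exp\{\langle\xi,\mathbf h\rangle-|\mathbf h|^2/2\}.$$
Here $|\mathbf h|^2\le CnK^{2-2s}\le C$. By Jensen's inequality $q_\te\ge cp_\te$, so the conditional divergence is at most $C\|\int\delta(\te)q_\te d\te\|_*^2$.

Let $\Sigma(x)=\sum_{k>K_0}a_k^2\cos(2\pi kx)$. Then
$$\bE_h\,h(x)h(x')=\Sigma(x-x')+\Sigma(x+x'),\qquad\Sigma(0)\le CK^{1-2s},\qquad\|\Sigma\|_2^2\le CK^{1-4s}.$$
Expand the exponential to order three in $\mathbf h$. The odd terms have mean zero. Hence $q_\te=\widetilde p_\te+p_\te r_\te$, where
\begin{gather*}
\widetilde p_\te=p_\te\Big\{1+\frac{\Sigma(0)}2\sum_i(\xi_i^2-1)\Big\},\qquad
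r_\te=\frac12\sum_{i,i'}M_{ii'}(\xi_i\xi_{i'}-\mathbf 1_{i=i'})+r'_\te,\\
M_{ii'}=\Sigma(t_i-t_{i'})\mathbf 1_{i\ne i'}+\Sigma(t_i+t_{i'}-2\te).
\end{gather*}
Under $p_\te$, and given $h$, the variable $\langle\xi,\mathbf h\rangle$ is centered normal with bounded variance $|\mathbf h|^2$. So Taylor's formula and Khintchine's inequality give $\|r'_\te\|_{4,\te}\le C\,\bE_h|\mathbf h|^4\le C(n\Sigma(0))^2$.

\emph{The term $p_\te r_\te$.} The $L^4$ and $L^2$ norms of a centered Gaussian quadratic form are equivalent. Hence $\|r_\te\|_{4,\te}^2\le C\sum M_{ii'}^2+Cn^4K^{4-8s}$. Since $n\le K^2$, the average of this bound over the times is at most $Cn^2K^{1-4s}$.

For $|\te|\le\tau$, the density $\bar p$ is at least $cn^{-1/2}$ times the average of $p_{\te+x}$ over $|x|\le\tau/(2\sqrt n)$. For such $x$ we have $\|p_\te/p_{\te+x}\|_{2,\te}^2\le\exp\{3n\Delta(x)^2\}\le C$, because $\|g'\|_\infty\le C$. By convexity, $\|p_\te/\bar p\|_{2,\te}\le C\sqrt n$. Thus, for any function $\phi$,
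\begin{equation}\label{local}
\|p_\te\phi\|_*^2\le C\sqrt n\,\|\phi\|_{4,\te}^2 .
\end{equation}
Now $\|\int\delta(\te)p_\te r_\te d\te\|_*^2\le\|\delta\|_1\int|\delta(\te)|\,\|p_\te r_\te\|_*^2\,d\te$. The average of this over the times is at most $CK^{-2\beta-1}n^{5/2}K^{-4s}$.

\emph{The term $\widetilde p_\te$.} This is an entire function of $\te$. Let $0\le v\le4s\log K/K$. Then $\exp(2\pi kv)$ is bounded for $k\le\sqrt K$, and is at most $K^{1/4}\le\sqrt k$ for $\sqrt K<k\le K_0$. As $s>5/2$,
$$\Delta(\ii v)\le Cv\sum_{k\le K_0}ka_k\exp(2\pi kv)\le Cv .$$
Since $n\Sigma(0)\le C$, the factor in braces in $\widetilde p_{\te+\ii v}$ is bounded in $L^8(p_\te\,dy)$. By \eqref{gauss} and H\"older's inequality,
$$\|\widetilde p_{\te+\ii v}/p_\te\|_{4,\te}\le C\exp(Cnv^2)\le C\exp(Kv/2)\quad\text{for }0\le v\le v_1:=\min\Big\{\frac{cK}n,\frac{4s\log K}K\Big\}.$$
By \eqref{zeta} and \eqref{cs}, up to a term of norm $O(K^{-p})$ for every $p$,
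$$\int\delta(\te)\widetilde p_\te\,d\te=c_0K^{-\beta}\,\Re\int_{-\tau/2}^{\tau/2}\zeta(K\te)\widetilde p_\te\,d\te .$$
Move the segment of integration up to height $v_1$. By \eqref{zeta}, \eqref{local} and $n\le K^2$, the two vertical sides contribute $O(K^{-p})$ for every $p$. By \eqref{zeta} and \eqref{cs}, the integral on the upper side has norm at most $CK^{-1/2}\exp(-Kv_1/2)$. Therefore
$$\Big\|\int\delta(\te)\widetilde p_\te\,d\te\Big\|_*^2\le CK^{-2\beta-1}\{\exp(-cK^2/n)+K^{-4s}\}.$$
Adding the two contributions proves the Lemma.
\end{proof}

\end{document}
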